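\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Round}{Round}

\begin{document}
\title{A Short Complexity Analysis of the Sinkhorn and Greenkhorn Algorithms\\ via a Tail Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Luo, Yang and Wei proved that the unmodified Sinkhorn and Greenkhorn algorithms solve the optimal transport problem to accuracy $\varepsilon$ in $O(n^2\|C\|_\infty^2\log n/\varepsilon^2)$ operations. We give a simpler proof of both results, with the same iteration bound for Sinkhorn and a smaller one for Greenkhorn. The sum of the squares of all remaining marginal errors is at most a multiple of the current error, and a single integral turns this inequality into an iteration count. No recursion has to be solved, the Sinkhorn proof never refers to a solution of the regularized problem, and the Greenkhorn proof needs no case distinction.\\

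\noindent
\textbf{Keywords.} Optimal transport, matrix scaling, Sinkhorn, Greenkhorn, iteration complexity
\end{abstract}

\section{Introduction}
Optimal transport compares two probability distributions through the least cost of moving one onto the other. The subject goes back to Monge and Kantorovich and is now a standard tool in statistics and machine learning \cite{PC}. For probability vectors $a,b\in\R^n_+$ and a cost matrix $C\in\R_+^{n\times n}$, the problem is the linear program
\begin{equation}\label{eq:ot}
\OPT:=\min_{P\in\Pi(a,b)}\la C,P\ra,\qquad
\Pi(a,b):=\{P\in\R_+^{n\times n}:P\ones=a,\ P^\tran\ones=b\}.
\end{equation}
A plan in $\Pi(a,b)$ is \emph{$\varepsilon$-accurate} if its cost is at most $\OPT+\varepsilon$.

An entropic penalty of weight $\gamma>0$ turns \eqref{eq:ot} into the problem of scaling the rows and columns of $K=\exp(-C/\gamma)$ to the sums $a$ and $b$ \cite{Cuturi}. The Sinkhorn algorithm and its greedy variant Greenkhorn solve this scaling problem approximately. Altschuler, Weed and Rigollet \cite{AWR} showed that either one, followed by rounding, finds an $\varepsilon$-accurate plan in $O(n^2\|C\|_\infty^3\log n/\varepsilon^3)$ operations. The exponent $3$ was lowered to $2$ in \cite{DGK,LHJ} for versions that first perturb $a$ and $b$. Iteration bounds that do not involve the smallest entries of $a$ and $b$ appear in \cite{KSP}. Luo, Yang and Wei \cite[Theorems 2.12 and 3.8]{LYW} obtained the exponent $2$ for both unmodified algorithms, and this is the result we reprove.

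The existing analyses share a scheme that goes back to \cite{KLRS,DGK}. One bounds the distance from the iterates to a dual optimum and derives a quadratic recursion for the optimality gap. One solves the recursion by passing to reciprocals. A second phase then converts a small gap into a small marginal error, by switching estimates \cite{DGK,LHJ,LYW} or by doubling the horizon \cite{GN}. Recent treatments keep the recursion \cite{Peyre,Wang,LWKN}; see \cite[Section 2]{Wang} for a concise account for Sinkhorn. Greenkhorn has the further difficulty that its iterates do not have unit mass. In \cite{LYW} this leads to two progress estimates, a partition of the iterations into two classes, and a bound on the initial gap.

\textbf{Main contributions.}
Let $E_k$ be the $\ell_1$ marginal error after $k$ iterations. For both algorithms we prove a tail inequality
\begin{equation}\label{eq:tail}
E_k^2+E_{k+1}^2+\dots+E_{N-1}^2\le L\,E_k ,
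\end{equation}
and read off the iteration count from it. The proof is simpler in four respects.
\begin{itemize}
\item Iterate $k$ is compared with iterate $N$ instead of an optimum. For Sinkhorn we therefore need neither the existence of a dual optimum, nor a bound on it, nor nonexpansiveness of the iteration.
\item One integral replaces the recursion and the second phase (Lemma~\ref{lem:count}).
\item The Greenkhorn iterates have mass at most $2$ (Lemma~\ref{lem:mass}). This removes the second progress estimate, the partition of the iterations and the bound on the initial gap.
\item One application of weak duality for \eqref{eq:ot} gives the accuracy of both algorithms (Lemma~\ref{lem:round}). The auxiliary regularized problem and the second rounding used in \cite{AWR,LYW} are not needed.
\end{itemize}
The only result we import is Sinkhorn's theorem that a positive matrix can be scaled to given positive marginals, and it is used only for Greenkhorn. Ideas taken from earlier work are credited where they occur.

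\textbf{Notation.}
Norms of matrices are entrywise, as are exponentials, logarithms, quotients and inequalities of vectors and matrices. We assume $n\ge2$ and $0<\varepsilon\le\|C\|_\infty$, since otherwise every plan is $\varepsilon$-accurate. Put $R:=\|C\|_\infty/\gamma>0$. The entries of $K$ lie in $[e^{-R},1]$, so
\begin{equation}\label{eq:K}
\text{for $x\ge0$, all entries of $Kx$ and $K^\tran x$ lie in }\big[e^{-R}\|x\|_1,\ \|x\|_1\big].
\end{equation}
This is the multiplicative form of the equicontinuity property of \cite{LYW}. For $s,t>0$ let $\rho(s,t):=t-s+s\log(s/t)$. Pinsker's inequality for positive vectors of arbitrary mass reads
\begin{equation}\label{eq:pinsker}
\sum_i\rho(x_i,y_i)\ge\frac{3\|x-y\|_1^2}{2\|x\|_1+4\|y\|_1}.
\end{equation}
Its classical proof is recalled in Appendix~\ref{app:pinsker}. For probability vectors the right side is $\frac12\|x-y\|_1^2$.

\section{Sinkhorn and Its Complexity Bound}\label{sec:sink}
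We take $a,b>0$ until Remark~\ref{rem:zeros}. Both algorithms maintain positive scaling vectors $u_k,v_k$. Write
\begin{gather*}
P_k:=\diag(u_k)K\diag(v_k),\qquad w_k:=(u_k,v_k),\\
p:=(a,b),\qquad q_k:=(P_k\ones,P_k^\tran\ones),\qquad E_k:=\|p-q_k\|_1 .
\end{gather*}
The $2n$ coordinates of $w_k$, $p$ and $q_k$ are indexed by the \emph{lines} of the matrix, that is, its rows and columns. To \emph{fix} line $\ell$ is to multiply $w_{k,\ell}$ by $p_\ell/q_{k,\ell}$, which gives that line its prescribed sum. Thus fixing row $i$ sets $u_i=a_i/(Kv)_i$, and fixing column $j$ sets $v_j=b_j/(K^\tran u)_j$.

\begin{algorithm}[ht!]
\caption{Sinkhorn \cite{Cuturi}}\label{alg:sink}
\begin{algorithmic}
\STATE Start from $k=0$ and any $u_0,v_0>0$.
\REPEAT
\STATE Obtain $w_{k+1}$ from $w_k$ by fixing all rows if $k$ is even, and all columns if $k$ is odd.
\STATE $k\leftarrow k+1$
\UNTIL{$E_k\le\delta$}
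\STATE Return $P_k$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht!]
\caption{$\Round(P)$ \cite{AWR}}\label{alg:round}
\begin{algorithmic}
\STATE Scale each row $i$ whose sum exceeds $a_i$ down to sum $a_i$.
\STATE Then scale each column $j$ whose sum exceeds $b_j$ down to sum $b_j$. Call the result $P'$.
\STATE Put $\eta=1-\|P'\|_1$, the common sum of the nonnegative vectors $a-P'\ones$ and $b-(P')^\tran\ones$.
\STATE Return $P'+\eta^{-1}(a-P'\ones)(b-(P')^\tran\ones)^\tran$, or $P'$ if $\eta=0$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:round} turns the output into an element of $\Pi(a,b)$. Our first lemma bounds the cost of the result. It sharpens \cite[Lemmas 2.2 and 3.1]{LYW}, the first of which comes from \cite{AWR}, and is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $P=\diag(u)K\diag(v)$ with $u,v\ge0$ and $v\ne0$, and let $E=\|P\ones-a\|_1+\|P^\tran\ones-b\|_1$. Then
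\[
\la C,\Round(P)\ra\le\OPT+\gamma\|P\|_1\log n+\tfrac32\|C\|_\infty E .
\]
\end{lemma}

\begin{remark}\label{rem:par}
Choose $\gamma=\varepsilon/(4\log n)$ and $\delta=\varepsilon/(3\|C\|_\infty)$. Then $\Round(P)$ is $\varepsilon$-accurate whenever $\|P\|_1\le2$ and $E\le\delta$, and
\[
R/\delta=12\|C\|_\infty^2\log n/\varepsilon^2>1 .
\]
The values of $\gamma$ and $\delta$ in \cite{LYW} are no larger and differ from these by constant factors, so they work as well.
\end{remark}

We now count iterations. In both algorithms the step from $k$ to $k+1$ fixes a set $I_k$ of parallel lines, meaning only rows or only columns. Define the \emph{gain} of this step by
\[
G_k:=\sum_{\ell\in I_k}\rho(p_\ell,q_{k,\ell}).
\]

\begin{lemma}\label{lem:gain}
For all $k\le N$,
\[
G_k+\dots+G_{N-1}\le\Big\la p-q_k,\ \log\frac{w_N}{w_k}\Big\ra .
\]
\end{lemma}
\begin{proof}
Step $k$ multiplies $w_{k,\ell}$ by $p_\ell/q_{k,\ell}$ for $\ell\in I_k$, and changes the total mass by $\sum_{\ell\in I_k}(p_\ell-q_{k,\ell})$. Hence $G_k=\la p,\log(w_{k+1}/w_k)\ra-(\|P_{k+1}\|_1-\|P_k\|_1)$, and the sum in question telescopes to
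\[
\Big\la p,\log\frac{w_N}{w_k}\Big\ra-\big(\|P_N\|_1-\|P_k\|_1\big).
\]
It remains to note that $t-1\ge\log t$ gives
\[
\|P_N\|_1-\|P_k\|_1\ge\Big\la P_k,\log\frac{P_N}{P_k}\Big\ra=\Big\la q_k,\log\frac{w_N}{w_k}\Big\ra.\qedhere
\]
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Let $L,\delta>0$. If $x_1,\dots,x_m>\delta$ satisfy $x_k^2+\dots+x_m^2\le Lx_k$ for every $k$, then $m<2L/\delta$.
\end{lemma}
\begin{proof}
Let $s_k=x_k^2+\dots+x_m^2$ and $s_{m+1}=0$. The interval $[s_{k+1},s_k]$ has length $x_k^2$, and $\max(\delta,t/L)\le x_k$ for all $t$ in it. So each of these $m$ adjacent intervals contributes at least $1$ to
\[
\int_0^\infty\frac{dt}{\max(\delta,t/L)^2}=\frac{2L}{\delta},
\]
and $[s_1,\infty)$ contributes a positive amount.
\end{proof}

\begin{remark}
In dual language, Lemma~\ref{lem:gain} is the progress identity of \cite{AWR} combined with concavity. That the concavity step does not require an optimal comparison point is also observed in \cite[proof of Lemma 3.3]{Wang}, where the comparison is with a second run of the algorithm. Counting steps by integrating a reciprocal speed is the device of Karp, Upfal and Wigderson \cite{KUW}, also known as variable drift \cite{Lengler}. Here it does the work of both phases of \cite{DGK}.
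\end{remark}

\begin{theorem}\label{thm:sink}
For all $\gamma,\delta>0$ and $u_0,v_0>0$, Algorithm~\ref{alg:sink} stops after fewer than
\[
\frac{4\|C\|_\infty}{\gamma\delta}+2
\]
iterations. With the parameters of Remark~\ref{rem:par}, its rounded output is $\varepsilon$-accurate and is computed in $O(n^2\|C\|_\infty^2\log n/\varepsilon^2)$ operations.
\end{theorem}
\begin{proof}
Suppose that at least $N\ge2$ iterations are performed, and let $2\le k<N$, so that $E_k>\delta$. We take $k$ even; for odd $k$, exchange rows and columns. The columns of $P_k$ have just been fixed. Hence $r=P_k\ones$ is a probability vector and $p-q_k=(a-r,0)$. The next step fixes all rows, so \eqref{eq:pinsker} gives $G_k\ge E_k^2/2$.

By the update rule, $u_k=a/(Kx)$ and $u_N=a/(Ky)$ for some $x,y>0$. By \eqref{eq:K}, every entry of $\log(u_N/u_k)=\log(Kx/Ky)$ is within $R$ of $\lambda=\log(\|x\|_1/\|y\|_1)$. Since the entries of $a-r$ sum to zero,
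\[
\Big\la p-q_k,\log\frac{w_N}{w_k}\Big\ra=\Big\la a-r,\ \log\frac{u_N}{u_k}-\lambda\ones\Big\ra\le RE_k .
\]
Lemma~\ref{lem:gain} now gives \eqref{eq:tail} with $L=2R$ for $2\le k<N$. Lemma~\ref{lem:count}, applied to $E_2,\dots,E_{N-1}$, gives $N-2<4R/\delta$.

The output has mass $1$, so Remark~\ref{rem:par} applies. Forming $K$, performing one iteration and rounding each take $O(n^2)$ operations, for a total of $O(n^2R/\delta)$.
\end{proof}

\section{Greenkhorn and Its Complexity Bound}\label{sec:green}
\begin{algorithm}[ht!]
\caption{Greenkhorn \cite{AWR}, initialized as in \cite{LYW}}\label{alg:green}
\begin{algorithmic}
\STATE Start from $k=0$ and $(u_0,v_0)=(a,b)$.
\REPEAT
\STATE Obtain $w_{k+1}$ from $w_k$ by fixing any one line $\ell$ that maximizes $\rho(p_\ell,q_{k,\ell})$.
\STATE $k\leftarrow k+1$
\UNTIL{$E_k\le\delta$}
\STATE Return $P_k$.
\end{algorithmic}
\end{algorithm}

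Greenkhorn fixes one line per iteration, and Lemmas~\ref{lem:round}, \ref{lem:gain} and \ref{lem:count} apply to it unchanged. To obtain \eqref{eq:tail} we need a bound on the mass of $P_k$, for use in \eqref{eq:pinsker}, and a bound on $\log(w_N/w_k)$.

The first bound comes from monotonicity of the $\ell_1$ error. This property is known for alternating scaling (see \cite{Puk}), and it holds equally for a single line.

\begin{lemma}\label{lem:mass}
Fixing a line never increases the error. In Algorithm~\ref{alg:green}, $\|q_k\|_1=2\|P_k\|_1\le4$ for all $k$.
\end{lemma}
\begin{proof}
Fixing line $\ell$ removes its error $|p_\ell-q_{k,\ell}|$. The absolute changes of its entries add up to the same amount, so the total error of the crossing lines grows by at most that much. The other lines are untouched.

In Algorithm~\ref{alg:green} we have $P_0\le ab^\tran$, and so $0\le q_0\le p$. Thus $E_k\le E_0\le\|p\|_1=2$ and $\|q_k\|_1\le\|p\|_1+E_k\le4$.
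\end{proof}

For the second bound we use Sinkhorn's theorem \cite{Sinkhorn}: for a positive, possibly rectangular matrix $K$ and positive vectors $a,b$ with equal sums, there are $u^*,v^*>0$ such that
\begin{equation}\label{eq:fixed}
u^*=\frac{a}{Kv^*},\qquad v^*=\frac{b}{K^\tran u^*}.
\end{equation}
The induction step below is the argument of \cite[Lemma 3.1]{LHJ}. The base case replaces \cite[Lemma 3.5]{LYW}; see \cite{KSP,LWKN} for related bounds.

\begin{lemma}\label{lem:box}
In Algorithm~\ref{alg:green}, $\|\log(w_N/w_k)\|_\infty\le2R$ for all $k$ and $N$.
\end{lemma}
\begin{proof}
Replacing $(u^*,v^*)$ by $(tu^*,v^*/t)$, we may assume $\|v^*\|_1=1$. With $w^*=(u^*,v^*)$, it suffices to show that all entries of $w_k/w^*$ lie in $J=[e^{-R},e^R]$ for every $k$.

By \eqref{eq:K}, the entries of $a/u^*=Kv^*$ lie in $[e^{-R},1]$. Hence $1\le\|u^*\|_1\le e^R$, and by \eqref{eq:K} again the entries of $b/v^*=K^\tran u^*$ lie in $J$. This settles $k=0$. If step $k$ fixes row $i$, then $u_{k+1,i}/u_i^*=(Kv^*)_i/(Kv_k)_i$ by \eqref{eq:fixed}. This lies in $J$ because $e^{-R}v^*\le v_k\le e^Rv^*$. Columns are treated in the same way.
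\end{proof}

\begin{theorem}\label{thm:green}
For all $\gamma,\delta>0$, Algorithm~\ref{alg:green} stops after fewer than
\[
\frac{54\,n\|C\|_\infty}{\gamma\delta}+1
\]
iterations. With the parameters of Remark~\ref{rem:par}, its rounded output is $\varepsilon$-accurate and is computed in $O(n^2\|C\|_\infty^2\log n/\varepsilon^2)$ operations.
\end{theorem}
\begin{proof}
Suppose that at least $N\ge1$ iterations are performed, so that $E_1,\dots,E_{N-1}>\delta$. The greedy choice, \eqref{eq:pinsker} and Lemma~\ref{lem:mass} give, for every $k<N$,
\[
G_k\ge\frac1{2n}\sum_\ell\rho(p_\ell,q_{k,\ell})\ge\frac1{2n}\cdot\frac{3E_k^2}{2\cdot2+4\cdot4}=\frac{3E_k^2}{40n}.
\]
By Lemmas~\ref{lem:gain} and \ref{lem:box}, $G_k+\dots+G_{N-1}\le2RE_k$. So \eqref{eq:tail} holds with $L=80nR/3$, and Lemma~\ref{lem:count} gives $N-1<160nR/(3\delta)<54nR/\delta$.

The output has mass at most $2$, so Remark~\ref{rem:par} applies. An iteration changes one line, so updating $q_k$ and selecting the next line take $O(n)$ operations. Initialization and rounding take $O(n^2)$, for a total of $O(n^2R/\delta)$.
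\end{proof}

\begin{remark}
The iteration bounds stated in \cite{LYW} are $\lceil4R/\delta\rceil+2$ for Sinkhorn and $2\lceil56nR/\delta\rceil+2\lceil4nR\rceil$ for Greenkhorn. Theorems~\ref{thm:sink} and \ref{thm:green} imply both, for the same initializations and stopping rule.
\end{remark}

\begin{remark}\label{rem:zeros}
Both theorems remain true if $a$ or $b$ has zero entries, with the convention $\rho(0,0)=0$. A line with target $0$ is identically zero for $k\ge2$ in Sinkhorn and for $k\ge0$ in Greenkhorn. Such a line contributes to neither $E_k$ nor $G_k$, and we omit its coordinate. The proof of Theorem~\ref{thm:sink} is then unchanged, because \eqref{eq:K} allows zero entries in $x$. Greenkhorn runs on a positive rectangular submatrix with at most $2n$ lines, which is all that this section uses. Lemma~\ref{lem:round} already allows zeros.
\end{remark}

\section{Conclusion}
The $O(n^2\|C\|_\infty^2\log n/\varepsilon^2)$ complexity of both unmodified algorithms follows from the tail inequality \eqref{eq:tail} and one integral. For Sinkhorn, the tail inequality needs only a telescoping sum, $\log t\le t-1$, Pinsker's inequality and the range of the entries of $K$. For Greenkhorn one adds that fixing a line neither increases the marginal error nor leaves a box around an exact scaling.

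\appendix
\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Write $r=P\ones$, $c=P^\tran\ones$ and $q=(r,c)$. Scaling rows down does not increase any column sum. Hence the two scaling steps of Algorithm~\ref{alg:round} remove mass at most\footnote{The same bound holds if the column factors are computed from the column sums of $P$, as printed in \cite{LYW}.}
\[
\sum_\ell(q_\ell-p_\ell)_+=\tfrac12\big(E+\|q\|_1-\|p\|_1\big)=\tfrac12E+\|P\|_1-1 .
\]
The mass added in the last step is therefore $\eta=1-\|P'\|_1\le E/2$. Since $P'\le P$ and $C\ge0$,
\begin{equation}\label{eq:roundcost}
\la C,\Round(P)\ra\le\la C,P\ra+\tfrac12\|C\|_\infty E .
\end{equation}

To bound $\la C,P\ra$, replace $(u,v)$ by $(tu,v/t)$ so that $\|v\|_1=1$, and put
\[
f_i=-\gamma\log(Kv)_i,\qquad g_j=\min_i\,(C_{ij}-f_i),\qquad S_{ij}=\frac{K_{ij}v_j}{(Kv)_i}.
\]
By \eqref{eq:K} we have $0\le f_i\le\|C\|_\infty$, and hence $|g_j|\le\|C\|_\infty$. Summing $f_i+g_j\le C_{ij}$ against an optimal plan for \eqref{eq:ot} gives $\la f,a\ra+\la g,b\ra\le\OPT$.

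The rows of $S$ are probability vectors, and $P_{ij}=r_iS_{ij}$. Columns with $v_j=0$ carry no mass. In the other columns, $C_{ij}-f_i=\gamma\log v_j+\gamma\log(1/S_{ij})$. The last term is nonnegative, so $g_j\ge\gamma\log v_j$, and therefore
\[
C_{ij}\le f_i+g_j+\gamma\log(1/S_{ij}).
\]
Sum this against $P$. Each row of $S$ has entropy at most $\log n$, so
\[
\la C,P\ra\le\la f,r\ra+\la g,c\ra+\gamma\|P\|_1\log n\le\OPT+\|C\|_\infty E+\gamma\|P\|_1\log n .
\]
Together with \eqref{eq:roundcost}, this proves the lemma.\qed

\section{Proof of Inequality~\eqref{eq:pinsker}}\label{app:pinsker}
The scalar bound below is classical (see \cite{Kemp}). Apply Taylor's formula to $s\mapsto\rho(s,t)$ at $s=t$, and then Jensen's inequality for the density $2(1-\theta)$ on $[0,1]$, whose mean is $1/3$:
\[
\rho(s,t)=\frac{(s-t)^2}{2}\int_0^1\frac{2(1-\theta)\,d\theta}{t+\theta(s-t)}\ge\frac{3(s-t)^2}{2s+4t}.
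\]
Summing over $(s,t)=(x_i,y_i)$ and applying the Cauchy--Schwarz inequality gives \eqref{eq:pinsker}.\qed
\end{document}
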